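# Which reduction rates survive the generalized Malmquist–Takenaka transformation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Malmquist–Takenaka (GMT) transformation of Dózsa, Angino, Krause, and Voigt moves a model order reduction problem from a reproducing kernel Hilbert space with a non-differentiable kernel to a smooth companion space. We ask whether a model that is easy to reduce remains so after the transformation. For the space of univariate ReLU networks and the companion $H_2(\mathbb D)$, the answer changes at the rate $r^{-1/2}$ in the reduced order $r$. One explicit GMT transformation preserves every optimal rate $r^{-\alpha}$ with $\alpha<1/2$, in both directions. No GMT transformation onto $H_2(\mathbb D)$ preserves a rate with $\alpha>1/2$. The obstruction follows from an exact criterion for how well the members of a complete Malmquist–Takenaka system can be uniformly approximated by low-order rational functions. Finally, we give a companion space of entire functions for which all algebraic rates are preserved.

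## 1. Introduction

Norm-optimal model order reduction (MOR) replaces a long kernel expansion by the best expansion with $r$ free centers. In the Hardy space, this is the $H_2$ problem of systems theory [9]. Dózsa, Angino, Krause, and Voigt [8] extend its optimality conditions to reproducing kernel Hilbert spaces (RKHSs) with differentiable kernels.

For other kernels, notably the one representing ReLU networks, they change the space. Kernel slices are orthonormalized in the original space and in a smooth companion, and the GMT transformation maps one orthonormal system to the other. The model is reduced in the companion and mapped back, which gives a *weak* reduced-order model (ROM).

By unitarity, the error of the weak ROM equals the error made in the companion. This identity does not relate that error to the best one available in the original space. We study this comparison, which decides whether the change of space costs accuracy.

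Rates are well understood in each space separately. Free-knot splines and rational functions have Besov approximation classes [13, 14], and thresholding in suitable wavelet bases attains the same algebraic rates [6]. A GMT transformation, however, is tied to Malmquist–Takenaka (MT) bases. Multiscale MT bases were constructed by Pap [12] and by Coifman and Peyrière [4], and their series have been studied in $L^p$ [4] and almost everywhere [10]. We are not aware of a comparison between thresholding in these bases and optimal rational approximation. Lower bounds for the $H_2$ approximation of individual Blaschke products appear in [1, 2]. The constraint found here concerns a whole orthonormal system and comes from its completeness.

Our contributions are the following.

1. **Preservation below $1/2$.** We give an MT basis in which thresholding has the same rates $r^{-\alpha}$, $\alpha<1/2$, as $H_2$-optimal reduction. The associated GMT transformation preserves these rates (Theorem 4.3).
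2. **An exact criterion.** A complete MT system whose members all have order-$r$ error at most $\varepsilon_r$ exists if and only if $\sum_r r^{-1}\min_{m\le r}\sqrt m\,\varepsilon_m=\infty$ (Theorem 5.3).
3. **A barrier at $1/2$.** Every GMT transformation onto $H_2(\mathbb D)$ destroys all faster algebraic rates. With real companion centers, as used for ReLU networks in [8], it guarantees no rate at all (Theorem 5.4).
4. **A companion without the barrier.** The kernel $\sum_n4^{-n^2}(z\overline w)^n$ admits GMT transformations that preserve every algebraic rate (Theorem 6.3).

Section 2 formulates the problem, and Section 3 collects tools. Sections 4 and 5 treat the Hardy space, and Section 6 treats the entire kernel.

## 2. Problem statement

**Definition 2.1 (Optimal error, reducibility).** In an RKHS, let $\mathfrak G^r$ be the set of linear combinations of at most $r$ kernel slices, with $\mathfrak G^0=\{0\}$. Its elements are the models of order at most $r$. For $\alpha>0$, put
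$$
E_r(G)=\operatorname{dist}(G,\mathfrak G^r),\qquad |G|_\alpha=\sup_{r\ge0}\,(r+1)^\alpha E_r(G).
$$

The original space $\mathcal H$ consists of the absolutely continuous functions $G:[0,1]\to\mathbb C$ with
$$
\|G\|^2=|G(0)|^2+\int_0^1|G'|^2<\infty .
$$
Its kernel slices are $\xi_\lambda(t)=1+\min\{t,\lambda\}$. Up to the choice of interval and scalars, this is the ReLU space of [8, Section 7.3].

Call a sequence of distinct centers *generating* if its slices span a dense subspace. Gram–Schmidt orthonormalization of these slices gives the *GMT basis* of [8], also known as the Newton basis [11]. A sequence $(\lambda_k)$ is generating in $\mathcal H$ exactly when it is dense in $[0,1]$. A sequence $(a_k)$ is generating in $H_2=H_2(\mathbb D)$ exactly when
$$
\sum_k(1-|a_k|)=\infty. \tag{2.1}
$$

**Definition 2.2 (GMT transformation [8]).** Let $(\varphi_k)$ and $(\psi_k)$ be the GMT bases of generating sequences $(\lambda_k)$ in $\mathcal H$ and $(a_k)$ in a companion RKHS. The GMT transformation onto the companion is the unitary map $T$ with $T\varphi_k=\psi_k$.

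In [8], the centers are linked by a bijection $\gamma$ between the domains, with $a_k=\gamma(\lambda_k)$. For a full-order model $G$ with centers $\lambda_0,\dots,\lambda_{n-1}$, the function $TG$ is its companion model. Hence $E_r(TG)$ is the infimum of the errors of its weak ROMs of order $r$.

**Problem statement 2.3.** For which $\alpha$ can the two sequences be chosen so that $|TG|_\alpha\asymp|G|_\alpha$ for all $G\in\mathcal H$?

The symbols $\lesssim$ and $\asymp$ denote inequalities up to constants. These constants may depend on fixed exponents, but not on the function or on the order.

## 3. Preliminaries

### 3.1. Comparing approximation schemes

For an orthonormal basis $\varphi$, let $\sigma_r(G;\varphi)$ be the error after keeping the $r$ largest coefficients of $G$. Put
$$
|G|_{\alpha,\varphi}=\sup_{r\ge0}\,(r+1)^\alpha\sigma_r(G;\varphi).
$$
By Definition 2.2,
$$
|TG|_{\alpha,\psi}=|G|_{\alpha,\varphi}. \tag{3.1}
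$$

A *scheme* is an increasing family $(X_r)_{r\ge0}$ of sets closed under scalar multiplication, with $X_0=\{0\}$ and $X_r+X_s\subseteq X_{r+s}$. Models form a scheme, and so do $r$-term sums from a basis. The next lemma is the standard telescoping argument of approximation theory.

**Lemma 3.1 (Transfer of rates).** Suppose two schemes satisfy $\operatorname{dist}(R,Y_{Dr})\lesssim D^{-\beta}\|R\|$ for all $R\in X_r$ and all integers $D,r\ge1$. Then, for $0<\alpha<\beta$,
$$
\sup_r\,(r+1)^\alpha\operatorname{dist}(F,Y_r)\lesssim\sup_r\,(r+1)^\alpha\operatorname{dist}(F,X_r).
$$

*Proof.* Normalize the right-hand side to one. Choose $R_i\in X_{2^i}$ with $\|F-R_i\|\le2^{-i\alpha}$, and let $R_{-1}=0$. The difference $R_i-R_{i-1}$ lies in $X_{2^{i+1}}$ and has norm $\lesssim2^{-i\alpha}$.

Fix $\alpha/\beta<\theta<1$. For $0\le i\le I$, apply the hypothesis to this difference with $D=\lceil2^{\theta(I-i)}\rceil$. The approximants sum to an element of $Y_{C2^I}$. Its distance from $F$ is
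$$
\lesssim 2^{-I\alpha}+\sum_{i\le I}2^{-\theta\beta(I-i)}2^{-i\alpha}\lesssim2^{-I\alpha}.\qquad\square
$$

In particular, a bound $\operatorname{dist}(R,Y_{CDr})\lesssim2^{-cD}\|R\|$ transfers every rate $\alpha>0$.

### 3.2. GMT functions in the ReLU space

**Lemma 3.2.** Every GMT function in $\mathcal H$ has order at most three.

*Proof.* Let $\lambda$ be the new center, and let $u<\lambda<v$ be its neighbors among the earlier centers. Then
$$
\xi_\lambda-\frac{v-\lambda}{v-u}\,\xi_u-\frac{\lambda-u}{v-u}\,\xi_v
$$
vanishes outside $(u,v)$. It is therefore orthogonal to all earlier slices and equals the Gram–Schmidt residual. If only one neighbor exists, use $\xi_\lambda-\xi_u$ or $\xi_\lambda-\frac{1+\lambda}{1+v}\xi_v$. The first GMT function has order one. $\square$

The *dyadic sequence* $0,1,\frac12,\frac14,\frac34,\frac18,\dots$ produces $1$, $t$, and the primitives of the Haar functions. The following is a form of the classical equivalence between Haar thresholding and free-knot approximation; compare [6, 14]. A proof is included in the appendix.

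**Lemma 3.3.** For the dyadic sequence, $|G|_\alpha\asymp|G|_{\alpha,\varphi}$ for every $\alpha>0$.

### 3.3. The Hardy space

Norms on the unit circle $\mathbb T$ refer to normalized arc length. Put
$$
\kappa_a(z)=\frac{\sqrt{1-|a|^2}}{1-\overline az},\qquad b_a(z)=\frac{|a|}{a}\,\frac{a-z}{1-\overline az},\qquad P_a=|\kappa_a|^2\ \text{ on }\mathbb T,
$$
with $b_0(z)=z$. Up to unimodular constants, which play no role below, the GMT functions are the MT functions
$$
\psi_k=\kappa_{a_k}\prod_{j<k}b_{a_j}.
$$
If $B$ is a Blaschke product with distinct zeros $w_1,\dots,w_r$, their slices span
$$
K_B=H_2\ominus BH_2=\Big\{p\Big/\prod_i(1-\overline{w_i}z):\ \deg p<r\Big\}.
$$

We use M. Riesz's theorem on the analytic projection $P_+$ and three further published results. Let $1<p<\infty$.

**(MZ)** The Marcinkiewicz–Zygmund inequality [15, Chapter X, §7]. For polynomials $f$ of degree less than $N$ and $N$ equally spaced points $\zeta_m\in\mathbb T$, we have $\|f\|_p^p\asymp N^{-1}\sum_m|f(\zeta_m)|^p$, uniformly in $N$.

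**(CZ)** The Calderón–Zygmund theorem [5, Chapter III]. Let $|t|$ be the cyclic distance to zero in $\mathbb Z_N$. Suppose convolution with $\chi$ has norm $\lesssim1$ on $\ell^2(\mathbb Z_N)$ and
$$
|\chi(t)|\lesssim(1+|t|)^{-1},\qquad|\chi(t)-\chi(t-1)|\lesssim(1+|t|)^{-2}.
$$
Then it has norm $\lesssim1$ on $\ell^p(\mathbb Z_N)$, uniformly in $N$.

**(P)** Pekarskii's theorem [13]. Let $0<\beta<1/2$ and $1/\tau=\beta+1/2$. For $F\in H_2$, let $v_g(F)$ be its $L^\tau$ distance from the polynomials of degree less than $2^g$. Then
$$
\sum_g\big(2^{g\beta}E_{2^g}(F)\big)^\tau<\infty\iff\sum_g\big(2^{g\beta}v_g(F)\big)^\tau<\infty .
$$
The right-hand condition is the Jackson–Bernstein description of the Hardy–Besov space $B^\beta_\tau$; see [7, Chapter 7]. Pekarskii uses the distance from rational functions of degree less than $n$, which lies between $E_n$ and $E_{n-1}$.

## 4. Preservation of rates below 1/2

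We list the companion centers in generations $g=0,1,\dots$. With $N=2^g$, generation $g$ consists, in this order, of
$$
\rho\,e^{2\pi ij/N}\quad(j=0,\dots,N-1),\qquad\rho=4^{-1/N}. \tag{4.1}
$$
This is a variant of the grids in [4, 12]. Each generation contributes at least $3/4$ to (2.1). Its Blaschke product is
$$
B_g(z)=\frac{1/4-z^N}{1-z^N/4}.
$$
Put $\Theta_g=B_0\cdots B_{g-1}$, and write $\psi_{g,j}$ for the MT functions of generation $g$.

The first lemma uses a discrete counterpart of the translation structure found in the half-plane in [4].

**Lemma 4.1 (One generation).** For $1<p<\infty$, uniformly in $g$,
$$
\Big\|\sum_jc_j\psi_{g,j}\Big\|_p\asymp N^{1/2-1/p}\|c\|_{\ell^p}.
$$

*Proof.* Write $\psi_{g,j}=\Theta_gf_j$, and let $\zeta_t=e^{\pi i(2t+1)/N}$. Since $\zeta_t^N=-1$, we have
$$
\prod_{t\in\mathbb Z_N}b_\rho(\zeta_t)=B_g(\zeta_0)=1.
$$
Hence there is a unimodular function $U$ on $\mathbb Z_N$ with $U(t)/U(t-1)=b_\rho(\zeta_t)$. It follows that
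$$
f_j(\zeta_m)=\kappa_\rho(\zeta_{m-j})\prod_{l<j}b_\rho(\zeta_{m-l})=\sqrt N\,U(m)\,\chi(m-j),\qquad\chi(t)=\frac{\kappa_\rho(\zeta_t)}{\sqrt N\,U(t)} .
$$
The sum $\sum c_jf_j$ is a polynomial of degree less than $N$ divided by $1-z^N/4$. Thus (MZ) gives
$$
\Big\|\sum_jc_jf_j\Big\|_p\asymp N^{1/2-1/p}\|\chi*c\|_{\ell^p}. \tag{4.2}
$$
For $p=2$, orthonormality shows that convolution with $\chi$ is uniformly bounded on $\ell^2$.

Next, we have
$$
1-\rho\asymp\frac1N,\qquad|1-\rho\zeta_t|\asymp\frac{1+|t|}N,\qquad1-b_\rho(z)=\frac{(1-\rho)(1+z)}{1-\rho z}.
$$
Consequently, $N^{-1/2}\kappa_\rho(\zeta_t)$ is $O((1+|t|)^{-1})$ and has first differences $O((1+|t|)^{-2})$. Moreover, $|U(t)-U(t-1)|\lesssim(1+|t|)^{-1}$. So (CZ) applies, and (4.2) yields the upper bound.

For the lower bound, pair $\sum c_jf_j$ with $\sum d_jf_j$, where $\|d\|_{\ell^{p'}}=1$, and use the upper bound for the conjugate exponent $p'$. $\square$

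**Lemma 4.2 (Besov characterization).** Let $0<\beta<1/2$ and $1/\tau=\beta+1/2$. A function $F\in H_2$ belongs to $B^\beta_\tau$ if and only if its coefficients in the basis $(\psi_{g,j})$ belong to $\ell^\tau$.

*Proof.* The part of the MT series from generation $g$ onward is $Q_gF=\Theta_gP_+(\overline{\Theta_g}F)$. As in [4], the operators $Q_g$ are uniformly bounded in $L^\tau$. Write $f_{[t]}(z)=f(tz)$. We first prove that, for $g\ge i$,
$$
\|Q_gp\|_\tau\lesssim2^{i-g}\|p\|_\tau\quad(\deg p<2^i),\qquad v_g(f)\lesssim2^{i-g}\|f\|_\tau\quad(f\in K_{\Theta_i}). \tag{4.3}
$$

For the first estimate, choose $t$ with $t^{2^i}=1/4$. On $|z|=t$, we have $|B_l|\le1/2$ for $l\ge i$, so $|\Theta_g|\le2^{i-g}$. Comparison of Taylor coefficients gives
$$
P_+(\overline{\Theta_g}\,p)=\Big(P_+\big(\overline{(\Theta_g)_{[t]}}\;p_{[1/t]}\big)\Big)_{[t]} .
$$
Monotonicity of integral means, applied to the reversed polynomial, gives $\|p_{[1/t]}\|_\tau\le4\|p\|_\tau$. The first estimate follows.

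For the second, choose $t$ with $t^{2^i}=2$. If $l<i$ and $x=t^{2^l}\le\sqrt2$, then on $|z|=t$,
$$
|B_l(z)|\le\frac{x-1/4}{1-x/4}\le1+C2^{l-i}.
$$
Thus $|\Theta_i|\lesssim1$ on that circle. Every $f\in K_{\Theta_i}$ has the form $\Theta_i(z)\overline{h(1/\overline z)}$, where $h\in H_2$ is rational and $|h|=|f|$ on $\mathbb T$. Hence $f$ is analytic on $|z|\le t$, and $\|f_{[t]}\|_\tau\lesssim\|f\|_\tau$. By Riesz's theorem and monotonicity of means, the Taylor tail of $f$ starting at degree $2^g$ has norm $\lesssim t^{-2^g}\|f\|_\tau$. This proves (4.3).

Now put $u_g=\|Q_gF\|_\tau$, $v_g=v_g(F)$, and $v_{-1}=\|F\|_\tau$. Let $p_i$ be best polynomial approximants of degree less than $2^i$, with $p_{-1}=0$. Apply (4.3) to the decompositions
$$
F=(F-p_g)+\sum_{i\le g}(p_i-p_{i-1})=Q_gF+\sum_{i<g}(Q_i-Q_{i+1})F .
$$
We obtain
$$
u_g\lesssim\sum_{i=-1}^g2^{i-g}v_i,\qquad v_g\lesssim\sum_{i=0}^g2^{i-g}u_i .
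$$
Since $\beta<1$, Young's inequality shows that $F\in B^\beta_\tau$ exactly when $(2^{g\beta}u_g)\in\ell^\tau$.

Finally, let $d_g=\|(Q_g-Q_{g+1})F\|_\tau$. Then $d_g\le u_g+u_{g+1}$, and completeness gives $u_g\le\sum_{i\ge g}d_i$. Since $\beta>0$, the last condition is equivalent to $(2^{g\beta}d_g)\in\ell^\tau$. By Lemma 4.1, $2^{g\beta}d_g$ is comparable to the $\ell^\tau$ norm of the coefficients in generation $g$. $\square$

**Theorem 4.3 (Preservation of rates).** Let $\psi$ be the MT basis of (4.1), and let $T$ be the GMT transformation from the dyadic sequence to (4.1). For every $0<\alpha<1/2$,
$$
|F|_\alpha\asymp|F|_{\alpha,\psi}\quad(F\in H_2),\qquad|TG|_\alpha\asymp|G|_\alpha\quad(G\in\mathcal H).
$$

*Proof.* Fix $\alpha<\beta<1/2$ and $1/\tau=\beta+1/2$. Write $c(F)$ for the MT coefficients of $F$. We claim that
$$
\|c(F)\|_{\ell^\tau}\asymp\|F\|+\Big(\sum_g\big(2^{g\beta}E_{2^g}(F)\big)^\tau\Big)^{1/\tau}. \tag{4.4}
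$$
Both sides define quasi-Banach spaces continuously embedded in $H_2$. They coincide as sets by (P) and Lemma 4.2, so the closed graph theorem gives (4.4).

If $R\in\mathfrak G^r$, then (4.4) gives $\|c(R)\|_{\ell^\tau}\lesssim r^\beta\|R\|$. Stechkin's inequality $\sigma_m\le m^{-\beta}\|c\|_{\ell^\tau}$ then yields $\sigma_{Dr}(R;\psi)\lesssim D^{-\beta}\|R\|$.

If instead $R$ has at most $r$ nonzero MT coefficients, Hölder's inequality gives $\|c(R)\|_{\ell^\tau}\le r^\beta\|R\|$. Then (4.4) yields $E_{Dr}(R)\lesssim D^{-\beta}\|R\|$.

Lemma 3.1 now proves the first equivalence. The second follows from (3.1) and Lemma 3.3. $\square$

**Remark 4.4.** The constants do not depend on the order of the full model. In this range of rates, optimal weak ROMs therefore obey the same bounds as optimal free-knot ROMs, up to a fixed factor.

## 5. The barrier at 1/2

### 5.1. Reduction errors of MT functions

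Our lower bound is a weighted trace form of the Hankel rank argument, which also underlies the bounds in [2]. The set $J$ in it is arbitrary, so further centers cannot mask the contribution of the selected ones.

**Lemma 5.1 (Lower bound).** If $J\subseteq\{j:j<k\}$ and $|J|>r$, then
$$
E_r(\psi_k)^2\ge\frac{|J|-r}{\max_{\mathbb T}\sum_{j\in J}P_{a_j}/P_{a_k}} .
$$

*Proof.* Write $\psi_k=\kappa_{a_k}B\Theta$ with $B=\prod_{j\in J}b_{a_j}$. Let $R$ be a model with centers $w_1,\dots,w_r$. Put $W=\prod_ib_{w_i}$ and $S=R/\kappa_{a_k}$. Then $S=p/\prod_i(1-\overline{w_i}z)$ with $\deg p\le r$. Hence $W\overline S$ is the boundary value of a bounded analytic function.

For $f\in K_B\cap WH_2$, we therefore have $\overline Sf\in H_2$, whereas $\overline{B\Theta}f\perp H_2$. It follows that
$$
\|(B\Theta-S)f\|=\|\overline{B\Theta}f-\overline Sf\|\ge\|f\| .
$$
The space $K_B\cap WH_2$ contains $|J|-r$ orthonormal functions $f_i$. The sum of the squared moduli of an orthonormal basis of $K_B$ does not depend on the basis. Computing it with the MT basis gives $\sum_i|f_i|^2\le\sum_{j\in J}P_{a_j}$ on $\mathbb T$. Summation over $i$ yields
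$$
|J|-r\le\int_{\mathbb T}|\psi_k-R|^2\,\frac{\sum_{j\in J}P_{a_j}}{P_{a_k}} .\qquad\square
$$

**Lemma 5.2 (Upper bound).** If $J\subseteq\{j:j<k\}$ and $|J|<r$, then
$$
E_r(\psi_k)^2\le\sum_{j<k,\ j\notin J}\frac{(1-|a_j|^2)(1-|a_k|^2)}{|1-\overline{a_j}a_k|^2}.
$$

*Proof.* With the same factorization, $\kappa_{a_k}B$ is a unit vector in $\mathfrak G^r$, and $\langle\psi_k,\kappa_{a_k}B\rangle=\Theta(a_k)$. Hence
$$
E_r(\psi_k)^2\le1-|\Theta(a_k)|^2\le\sum_{j<k,\ j\notin J}\big(1-|b_{a_j}(a_k)|^2\big),
$$
which is the stated sum. $\square$

### 5.2. An exact criterion

**Theorem 5.3 (Uniformly reducible MT bases).** Let $(\varepsilon_r)_{r\ge1}$ be any positive sequence, and put $\omega(r)=\min_{1\le m\le r}\sqrt m\,\varepsilon_m$. The following are equivalent.

(a) Some generating sequence in $\mathbb D$ satisfies $E_r(\psi_k)\le\varepsilon_r$ for all $k$ and all $r\ge1$.

(b) $\sum_{r\ge1}\omega(r)/r=\infty$.

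*Proof that (a) implies (b).* Assume the error bounds and $\sum\omega(r)/r<\infty$. We show that (2.1) fails.

Fix $g\ge0$ and $h=2^{-g}$. Let *level $g$* consist of the centers with $h/2<1-|a|\le h$, and let $N_g$ be their number. Assign the argument $0$ to a center at the origin.

Suppose an arc of length $\ell\ge h$ contains the arguments of $2m+1$ centers of this level. Let $a_k$ be the last of them, and let $J$ index the others. Since $|a_j-a_k|\le2\ell$,
$$
\frac{P_{a_j}(\zeta)}{P_{a_k}(\zeta)}\le4\Big(1+\frac{2\ell}{|\zeta-a_j|}\Big)^2\qquad(j\in J,\ \zeta\in\mathbb T). \tag{5.1}
$$

For $\ell=h$, the right-hand side is at most $100$, so Lemma 5.1 gives $\varepsilon_m^2\ge1/200$. But $\omega(r)\to0$, and thus $\inf_m\varepsilon_m=0$. Consequently, there is an $M$, independent of $g$, such that no arc of length $h$ contains the arguments of more than $M$ centers of level $g$. In the rest of this implication, constants may depend on $M$.

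It follows that $N_gh\lesssim1$ and that $\sum|\zeta-a_j|^{-2}\lesssim h^{-2}$, where the sum runs over level $g$. For an arc as above, we also have $m\lesssim\ell/h$. The sum of (5.1) over $J$ is therefore $\lesssim\ell^2/h^2$, and Lemma 5.1 gives
$$
\varepsilon_m^2\gtrsim mh^2/\ell^2 .
$$

Whenever $2m<N_g$, averaging over cyclically consecutive arguments provides an arc of length at most $4\pi m/N_g$ containing $2m+1$ of them. We may thus take $\ell=\max\{h,4\pi m/N_g\}\lesssim m/N_g$. This gives
$$
N_g2^{-g}\lesssim\sqrt m\,\varepsilon_m\qquad(1\le m<N_g/2).
$$
Either $N_g\le2^{\lfloor g/2\rfloor+1}$, or every $m\le2^{\lfloor g/2\rfloor}$ is allowed here. Therefore,
$$
\sum_k(1-|a_k|)\le\sum_gN_g2^{-g}\lesssim\sum_g\Big(2^{-g/2}+\omega\big(2^{\lfloor g/2\rfloor}\big)\Big).
$$
The last sum is finite by Cauchy condensation.

*Proof that (b) implies (a).* Here we number the centers from $1$. Choose $\zeta_1,\zeta_2,\ldots\in\mathbb T$ successively so that
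$$
|\zeta_j-\zeta_k|\ge\frac1{2\sqrt{jk}}\qquad(j\ne k). \tag{5.2}
$$
This is possible because the arcs excluded at step $k$ have total length at most $\sum_{j<k}\pi/(2\sqrt{jk})\le\pi$.

Fix $k$, and put $y_j=\sqrt{jk}\,|\zeta_j-\zeta_k|\ge1/2$ for $j<k$. We claim that
$$
\#\{j<k:y_j\le Y\}\lesssim Y\qquad(Y\ge1/2). \tag{5.3}
$$
Consider the block of indices $2^{-i-1}k\le j<2^{-i}k$. By (5.2), its points are separated by $2^{i-1}/k$. Those counted in (5.3) lie within $Y2^{(i+1)/2}/k$ of $\zeta_k$. The block therefore contributes at most $1+CY2^{-i/2}$ indices.

If $j<j'$ are both counted, then
$$
\frac1{2\sqrt{jj'}}\le\frac{2Y}{\sqrt{jk}},\qquad\text{so}\qquad j'\ge\frac k{16Y^2}.
$$
Apart from the least counted index, only blocks with $2^i\le16Y^2$ contribute. Summing over these blocks proves (5.3). In particular, the $l$th smallest of the $y_j$ is $\gtrsim l$.

Now set
$$
a_k=(1-h_k)\zeta_k,\qquad h_k=\eta\,\omega(2k)/k,
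$$
where $\eta>0$ is small enough that all $h_k\le1/2$. The centers are distinct. They satisfy (2.1) by (b) and the monotonicity of $\omega$. Since $|1-\overline{a_j}a_k|\ge|\zeta_j-\zeta_k|/2$, the $j$th term in Lemma 5.2 is at most
$$
16\eta^2\,\omega(2j)\,\omega(2k)\,y_j^{-2}.
$$

If $k\le r$, then $E_r(\psi_k)=0$. Otherwise, let $J$ consist of all $j<r/2$ together with the $\lfloor r/2\rfloor$ indices having the smallest $y_j$. Then $|J|<r$. For $j\notin J$, both $\omega(2j)$ and $\omega(2k)$ are at most $\omega(r)$. Hence
$$
E_r(\psi_k)^2\lesssim\eta^2\omega(r)^2\sum_{l>\lfloor r/2\rfloor}l^{-2}\lesssim\eta^2\,\frac{\omega(r)^2}r\le\eta^2\varepsilon_r^2 .
$$
The constants are absolute, so a sufficiently small $\eta$ gives (a). $\square$

### 5.3. Consequences for the GMT transformation

**Theorem 5.4 (Loss of reducibility).** Let $T$ be any GMT transformation from $\mathcal H$ onto $H_2$. Let $(\varepsilon_r)$ be a positive sequence such that either

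(a) $\sum_r\varepsilon_r/\sqrt r<\infty$, or

(b) all companion centers are real and $\varepsilon_r\to0$.

Then, for every positive sequence $(\delta_r)$, there is a $G\in\mathcal H$ with
$$
E_r(G)\le\delta_r\quad(r\ge1),\qquad\limsup_{r\to\infty}\frac{E_r(TG)}{\varepsilon_r}=\infty .
$$
In particular, for each $\alpha>1/2$, some $G$ with exponentially decaying optimal errors has $|TG|_\alpha=\infty$.

*Proof.* Put $s_r=\sup_kE_r(\psi_k)$. We first show that
$$
\limsup_{r\to\infty}s_{2r}/\varepsilon_r=\infty. \tag{5.4}
$$
In case (a), apply Theorem 5.3 to the positive sequence $s_r+2^{-r}$. It gives $\sum s_r/\sqrt r=\infty$. Since $s_r$ is nonincreasing, (5.4) follows.

In case (b), write $a_k=\tanh t_k$. Condition (2.1) becomes $\sum e^{-2|t_k|}=\infty$. So, for all $N$ and $\eta>0$, some interval of length $\eta$ contains $N+1$ of the $t_k$. Harnack's inequality gives $P_{a_j}/P_{a_k}\le e^{2|t_j-t_k|}$. By Lemma 5.1, $s_r^2\ge(1-r/N)e^{-2\eta}$, and therefore
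$$
s_r=1\quad\text{for every }r. \tag{5.5}
$$
This proves (5.4) in both cases.

We now choose $c_i$, $r_i$, and $k_i$ recursively for $i\ge1$. First take
$$
0<c_i\le2^{-i}\min\{\delta_1,\dots,\delta_{3i},\varepsilon_{r_1},\dots,\varepsilon_{r_{i-1}}\}.
$$
By (5.4), there are $k_i$ and an $r_i$, larger than all earlier $r_l$ and $k_l$, such that $c_iE_{2r_i}(\psi_{k_i})\ge i\,\varepsilon_{r_i}$.

Let $G=\sum_ic_i\varphi_{k_i}$. Lemma 3.2 gives $E_r(G)\le\sum_{3i>r}c_i\le\delta_r$. In the series for $TG$, the terms before the $i$th form a model of order at most $r_i$. Those after it have total norm at most $\varepsilon_{r_i}$. Thus
$$
E_{r_i}(TG)\ge c_iE_{2r_i}(\psi_{k_i})-\varepsilon_{r_i}\ge(i-1)\varepsilon_{r_i}.\qquad\square
$$

For models of bounded order, we can also determine the best logarithmic correction.

**Corollary 5.5 (The critical rate).** There is a GMT transformation $T$ onto $H_2$ such that, for every $s$,
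$$
E_r(TG)\le\frac{C_s\|G\|}{\sqrt r\,\log(r+1)}\qquad(G\in\mathfrak G^s,\ r\ge1).
$$
For no such transformation can the logarithm be raised to a power greater than one, even for $s=3$.

*Proof.* The second claim follows from Lemma 3.2 and Theorem 5.3.

For the first, pair the dyadic sequence with the centers that Theorem 5.3 provides for $\varepsilon_r=1/(\sqrt r\log(r+1))$. Let $G\in\mathfrak G^s$ have norm one. By (A.1), its coefficients, ordered by decreasing modulus, satisfy $|c_i|\le C_s\theta_s^i$ with $\theta_s<1$.

Let $r\ge4$. For $1\le i\le r^{1/4}$, reduce the MT function belonging to $c_i$ to order $r_i=\lfloor r/(2i^2)\rfloor$, and discard the remaining terms. Then $\sum r_i\le r$ and $\varepsilon_{r_i}\lesssim i\varepsilon_r$. The total error is
$$
\lesssim\varepsilon_r\sum_ii|c_i|+\sum_{i>r^{1/4}}|c_i|\le C_s'\varepsilon_r.\qquad\square
$$

The comparison in the opposite direction also stops at $1/2$, already for first-order systems.

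**Theorem 5.6 (Saturation of MT thresholding).** For every complete MT system and every $r\ge1$, there is a $w\in\mathbb D$ with
$$
\sigma_r(\kappa_w;\psi)\ge\frac{e^{-3}}{4\sqrt r}.
$$

*Proof.* Put $h=1/(2r)$ and $m_k=\min\{1-|a_k|,h\}$. By (2.1), there is an $n$ with $1\le\sum_{k<n}m_k\le3/2$. By Jensen's formula, the mean of $\log\prod_{k<n}|b_{a_k}|$ over $|z|=1-h$ equals $\sum_{k<n}\log(1-m_k)\ge-3$.

Choose $w$ on this circle at which the product is at least $e^{-3}$. All partial products obey the same bound. Hence, for $k<n$,
$$
|\langle\kappa_w,\psi_k\rangle|^2=(1-|w|^2)|\psi_k(w)|^2\ge e^{-6}hm_k/4 .
$$
Removing $r$ indices lowers $\sum_{k<n}m_k$ by at most $1/2$. Thus $\sigma_r(\kappa_w;\psi)^2\ge e^{-6}h/8$. $\square$

**Remark 5.7.**

(a) We have $|\psi_k|_{\alpha,\psi}=1$ and $|\kappa_w|_\alpha=1$. By Theorems 5.3 and 5.6, both inequalities in $|F|_\alpha\asymp|F|_{\alpha,\psi}$ fail for every MT basis when $\alpha>1/2$.

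(b) The obstruction is visible for finite models. Take $\gamma(t)=2t-1$, as in [8], and any dense sequence in $(0,1)$. Let $r$ and $\eta>0$ be given. By (5.5) and a small perturbation of some $\varphi_{n-1}$, there is a unit-norm model $G$ using all of the first $n$ centers with $E_3(G)<\eta$ and $E_r(TG)>1-\eta$.

(c) These statements concern weak ROMs. They make no claim about the projected ROMs of [8], which retain only the centers found in the companion.

## 6. A companion space without the barrier

Smoothness of the companion kernel does not by itself force a loss. Let $\mathcal F$ be the RKHS of entire functions with orthonormal basis $e_n(z)=2^{-n^2}z^n$, $n\ge0$. Its slices are
$$
\vartheta_w(z)=\sum_{n\ge0}4^{-n^2}(z\overline w)^n\qquad(w\in\mathbb C).
$$
It is a small Fock space of the kind studied in [3].

**Lemma 6.1.** In $\mathcal F$, we have $|F|_\alpha\asymp|F|_{\alpha,e}$ for every $\alpha>0$.

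*Proof.* Averaging over the $D$th roots of unity gives
$$
\frac{2^{-n^2}}D\sum_{u^D=1}u^n\,\vartheta_{4^nu}=\sum_{l\ge0,\ l\equiv n\ (\mathrm{mod}\ D)}2^{-(l-n)^2}e_l .
$$
If $R$ has at most $r$ nonzero coefficients, replace each of its basis vectors by this average. Since shifts are contractions on $\ell^2$,
$$
E_{Dr}(R)\le\sum_{m\ne0}2^{-m^2D^2}\|R\|\lesssim2^{-D}\|R\|. \tag{6.1}
$$

Conversely, let $R=\sum R_ne_n$ be a model with centers $w_1,\dots,w_r$, and let $D\ge2$. By continuity, we may assume that $|w_j|=4^{t_j}$ with $t_j\in\mathbb R$. Call an integer $n\ge r$ *good* if, for each $l\le r$, the $l$th nearest of the $t_j$ is at distance at least $Dl$ from $n$.

We count the other integers as in Cartan's lemma. If $n\ge r$ is not good, it is the center of an open interval of radius $Dl$ containing at least $l$ of the $t_j$. There are finitely many such intervals. Choose disjoint ones whose triples cover them all. Their values of $l$ sum to at most $r$. Hence at most $r+6Dr\le7Dr$ nonnegative integers are not good.

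For good $n$, label the centers so that $|t_l-n|\ge Dl$. The polynomial
$$
f_n=e_n\prod_{t_l<n}(1-w_l/z)\prod_{t_l>n}(1-z/w_l)
$$
vanishes at all centers, so $f_n\perp R$. Expand the products. A nonempty set $J$ of factors, with $s=\sum_{l\in J}l$, contributes a multiple of some $e_{n+m}$ with $|m|\le|J|$. Since $m^2\le2s$, its coefficient has modulus
$$
2^{m^2}4^{-\sum_{l\in J}|t_l-n|}\le4^{-(D-1)s}.
$$
At most $2^s$ sets have sum $s$. With $R_l=0$ for $l<0$, we conclude that
$$
|R_n|\le\sum_{s\ge1}2^s4^{-(D-1)s}\sum_{|m|\le s}|R_{n+m}| .
$$
Taking the $\ell^2$ norm over the good $n$ gives
$$
\sigma_{7Dr}(R;e)\lesssim4^{-D}\|R\|. \tag{6.2}
$$
The claim follows from (6.1), (6.2), and Lemma 3.1. $\square$

**Lemma 6.2.** Every sequence of distinct centers with $|a_k|\le1$ is generating in $\mathcal F$. Its GMT basis satisfies $\|\psi_n-u_ne_n\|\lesssim(n+1)2^{-n}$ for suitable $u_n\in\mathbb T$.

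*Proof.* Completeness follows from the identity theorem. Let $\Pi_n$ and $\Pi_n^0$ be the orthogonal projectors onto the spans of the first $n$ slices and of $e_0,\dots,e_{n-1}$, respectively.

For $m\ge n$, the polynomial $e_m\prod_{j<n}(1-a_j/z)$ is annihilated by $\Pi_n$. Since $\|z^{-l}e_m\|\le2^{-lm}$ for $0\le l\le m$, we get
$$
\|\Pi_ne_m\|\le(1+2^{-m})^n-1\lesssim m2^{-m}.
$$
The two projectors have equal rank. In the Hilbert–Schmidt norm, therefore,
$$
\|\Pi_n-\Pi_n^0\|_{\mathrm{HS}}^2=2\sum_{m\ge n}\|\Pi_ne_m\|^2\lesssim(n+1)^24^{-n}.
$$
Finally, $\min_{|u|=1}\|\psi_n-ue_n\|$ is at most the Hilbert–Schmidt distance between the rank-one projectors $\Pi_{n+1}-\Pi_n$ and $\Pi_{n+1}^0-\Pi_n^0$. $\square$

**Theorem 6.3 (Preservation of all algebraic rates).** Let $T:\mathcal H\to\mathcal F$ be the GMT transformation from the dyadic sequence to any sequence of distinct centers in the closed unit disk, for example the dyadic sequence itself. Then, for every $\alpha>0$,
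$$
|TG|_\alpha\asymp|G|_\alpha\qquad(G\in\mathcal H).
$$

*Proof.* Keep the first $r$ indices together with the $r$ best indices for the basis $e$. Lemma 6.2 gives
$$
\sigma_{2r}(F;\psi)\le\sigma_r(F;e)+C(r+1)2^{-r}\|F\|.
$$
The same estimate holds with the two bases exchanged. Thus $|F|_{\alpha,\psi}\asymp|F|_{\alpha,e}$. Combine this with Lemma 6.1, (3.1), and Lemma 3.3. $\square$

## 7. Conclusions

For GMT transformations from the ReLU space onto $H_2(\mathbb D)$, the critical exponent is $1/2$. One choice of centers preserves all slower algebraic rates, and no choice preserves a faster one. The cause is a conflict between the Blaschke–Szász condition (2.1) and uniform reducibility of the MT functions, which Theorem 5.3 describes exactly. In the companion $\mathcal F$, every algebraic rate is preserved. All of these results concern globally optimal errors, and they do not address the conditioning or convergence of particular algorithms.

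Two questions remain open. Corollary 5.5 settles the critical rate for models of bounded order, but we have not decided Problem 2.3 for $H_2(\mathbb D)$ at $\alpha=1/2$ itself. We also do not know the critical exponents for Bergman and classical Fock companions, where the product formula used in Section 5 is unavailable.

## Appendix. Proof of Lemma 3.3

Lemma 3.2 gives $E_{3r}(G)\le\sigma_r(G;\varphi)$. By Lemma 3.1, it remains to prove
$$
\sigma_{CDr}(G;\varphi)\lesssim2^{-D/2}\|G\|\qquad(G\in\mathfrak G^r,\ D\ge1). \tag{A.1}
$$
Keep the first two coefficients. The others are the Haar coefficients $\langle f,h_I\rangle$ of $f=G'$. This is a step function whose set $X$ of jumps has at most $r$ points.

A coefficient vanishes unless $X_I=X\cap\operatorname{int}I$ is nonempty. Any two of the sets $X_I$ are nested or disjoint, so at most $2r-1$ nonempty ones occur. The closed dyadic intervals that share such a set form a finite or infinite chain $I_0\supset I_1\supset\cdots$. Let $J$ be the intersection of the chain. Then $I_0\setminus J$ consists of two possibly empty intervals $L$ and $R$, on each of which $f$ is constant.

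The sets $L\cup R$ of different chains are disjoint up to endpoints. Indeed, if the top interval of another chain lies in $I_0$, it is nested with every $I_i$ and contains none of them, so it lies in $J$.

Put $\mu_A=|A|^{-1/2}|\int_Af|$, and omit sets of length zero. For $I\ne J$ in the chain, $h_I$ is constant on $J$. Hence
$$
|\langle f,h_I\rangle|\le\sum_{A\in\{L,R,J\}}\mu_A\min\Big\{\frac{|A|}{|I|},\frac{|I|}{|A|}\Big\}^{1/2}.
$$
Keep those members of the chain whose length is within a factor $2^D$ of $|L|$, $|R|$, or $|J|$. There are $O(D)$ of them. The squares of the remaining coefficients sum to $\lesssim2^{-D}(\mu_L^2+\mu_R^2+\mu_J^2)$, and nothing remains if the chain has one member.

Let $Mf$ be the dyadic maximal function. If the chain is finite and has at least two members, the sibling of $J$ lies in $L\cup R$. On that sibling, $Mf$ is at least half the average of $|f|$ over $J$. If the chain is infinite, $J$ is a point and its term is absent. In either case,
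$$
\mu_L^2+\mu_R^2+\mu_J^2\le5\int_{L\cup R}(Mf)^2 .
$$
Summing over the chains and using $\|Mf\|_2\le2\|f\|_2$ proves (A.1). $\square$
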